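# The Efficiency Bound for Cluster Randomized Controlled Trials with Adaptive Two-Stage Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based analyses of cluster randomized controlled trials fix the number of units sampled in each cluster in advance. We allow the choice of clusters, their treatment and the number of interviews to depend on all outcomes collected so far. Outcomes are bounded, and the criterion is mean squared error for the finite-population average treatment effect (ATE) plus expected survey cost. First, for many clusters of bounded size, we determine the local asymptotic minimax risk over all such designs and all estimators. It is characterized by optimal stopping in a single cluster and is attained by an exactly unbiased estimator. Second, we give an explicit unbiased sequential rule. In every finite population, it matches the infeasible Neyman allocation based on each cluster's own variance, up to a remainder of the smallest possible worst-case order. Third, we evaluate the bound for cheap interviews and large clusters, when outcomes take finitely many values and are conditionally i.i.d. with a regular mixing density. Not knowing the cluster variances then costs, on average, (kurtosis − 1 + squared skewness)/4 interviews per sampled cluster.

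## 1 Introduction

In many cluster randomized controlled trials, outcomes are measured on a subsample of each cluster, and interviews take a large share of the budget. Fang and Ridder (2025) derive the exact finite-population variance of the Horvitz–Thompson (HT) estimator in such a trial. They treat the within-cluster sample sizes as constants and compare two conventions by simulation: a common sample size and a common sampling fraction. Their formula implies that neither is optimal in general. As in Neyman (1934), the sample in a cluster should be proportional to the cluster's size times its standard deviation. But there is one unknown standard deviation for every cluster and arm, and only a few interviews are available to learn it.

An interviewer could learn it on the spot and stay longer where the answers vary more. This generally biases the sample mean, and the bias does not average out across clusters. It is therefore unclear how much adaptation can achieve, and whether one should insist on unbiasedness. We answer both questions for bounded outcomes, ranking procedures by mean squared error plus expected cost.

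Our main result, Theorem 2, is the efficiency bound when there are many clusters of bounded size. It covers every estimator and every design that samples clusters, assigns treatment and samples units adaptively. A single procedure attains the bound at every limiting population. It uses a vanishing pilot, handles the other clusters independently, and is exactly unbiased. To first order, nothing more can be gained from bias or from further coordination across clusters.

We also give a rule that needs no pilot and no restriction on the heterogeneity of cluster sizes. Each interview receives a weight inversely proportional to the current estimate of the standard deviation, and interviewing ends when the weights add up to one. Theorem 1 bounds the risk of this rule in every finite population. If an interview has price $\lambda\le1$, the rule is within $O(\lambda^{2/3})$ of the infeasible Neyman allocation. Corollary 1 shows that no procedure with the same first stage improves this order in the worst case. Finally, Theorem 3 evaluates the bound for conditionally i.i.d. outcomes, including its exact second-order term in the regular discrete case.

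This paper is related to three literatures. The first concerns adaptive experiments. Hahn, Hirano and Karlan (2011) adapt treatment probabilities, and Armstrong (2022) gives efficiency bounds for sequential assignment from a superpopulation. There, the variances that determine the design are shared by many units and can be estimated consistently. In our setting each cluster's variance remains uncertain in the limit, and the cost of learning it is part of the bound.

The second concerns adaptive surveys and stratified simulation. Thompson and Seber (1996), Salehi and Smith (2005) and Panahbehagh, Parvardeh and Mohammadi (2018) construct unbiased estimators for particular adaptive designs. Lee and Valiant (2021) estimate the share of coins of a given type by sequential flips, with sample complexity optimal up to constants. The exponent in Theorem 1 was found by Carpentier and Munos (2012) and Carpentier, Munos and Antos (2015). Up to logarithms, they obtain the rate $n^{-4/3}$ for a proxy of the excess error of stratified sample means, where $n$ corresponds to our $\lambda^{-1/2}$. Our upper bound concerns the actual variance under sampling without replacement, and our lower bound covers all estimators. Their budget is fixed whereas we price expected cost, so the results are not nested.

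The third concerns sequential estimation of one mean (Wolfowitz, 1947; Robbins, 1959). Woodroofe (1977) showed that an unknown normal variance costs half an observation. Martinsek (1983) and Woodroofe (1985) study the stopped sample mean beyond normality. That estimator is generally biased, whereas Theorem 2 shows that unbiased estimation is the relevant problem with many clusters. The constant in Theorem 3 is for that problem, and it equals one half at the normal skewness and kurtosis.

Several of our tools are known. Weights chosen before each observation and subject to a fixed total appear in Fisher (1998) and Hadad et al. (2021). Removing bias by occasionally continuing to sample follows Rhee and Glynn (2015). Our lower bound adapts the van Trees argument (Gill and Levit, 1995) to a finite-population target, and our efficient estimator inverts an information operator as in van der Vaart (1991).

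Section 2 describes the designs. Section 3 introduces the sequential estimator and its exact variance. Section 4 derives the efficiency bound, Section 5 evaluates it, and Section 6 concludes. Proofs are in the Appendix.

## 2 Set up

There are $C$ clusters with known sizes $N_c\ge2$ and average size $\bar N$. Put $\omega_c=N_c/\bar N$. Unit $i$ of cluster $c$ has fixed potential outcomes $Y_{ci}(1)$ and $Y_{ci}(0)$, and clusters do not interfere with each other. The following assumption is maintained throughout.

**Assumption 1.** $Y_{ci}(d)\in[0,1]$ for all $c$, $i$ and $d$.

Let $\bar Y_c(d)$ be the cluster mean and $s_c^2(d)$ the within-cluster variance with divisor $N_c-1$. The ATE is
$$
\tau=\frac1C\sum_{c=1}^C\tau_c,\qquad \tau_c=\omega_c\{\bar Y_c(1)-\bar Y_c(0)\}.
$$

A *design* is a sequence of actions of three kinds:

- enroll a new cluster and assign it irrevocably to an arm $D_c$;
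- interview a new unit in an enrolled cluster, which reveals $Y_{ci}(D_c)$;
- end the study.

Each action is a measurable function of the cluster sizes, a random seed and everything observed so far. Every enrolled cluster receives at least one interview. A *strategy* is a design together with an estimator $\hat\tau$. Let $S_d$ be the number of clusters in arm $d$ and $n_c$ the number of interviews in cluster $c$. Given prices $\kappa_1,\kappa_0\ge0$ and $\lambda>0$, the risk of a strategy is
$$
\mathcal R=C\,\mathbb E(\hat\tau-\tau)^2+\frac1C\,\mathbb E\Big[\kappa_1S_1+\kappa_0S_0+\lambda\sum_c n_c\Big].\tag{1}
$$
The expectation is over the design only.

The *conventional first stage* is that of Fang and Ridder (2025). It draws a simple random sample of $S_1+S_0$ clusters and treats $S_1$ of them by complete randomization. In that case we write $p_d=S_d/C>0$.

Finally, consider one cluster with outcomes $y=(y_1,\dots,y_k)$, mean $\bar y$ and variance $s^2$. Let $Y_1,\dots,Y_k$ be these outcomes in uniformly random order. Let $\bar Y_t$ be the mean of the first $t$, and $\mathcal F_t$ the information they carry. A *rule* $(T,f)$ consists of a possibly randomized stopping time $T\in\{1,\dots,k\}$ and a bounded estimate $f$ based on $Y_1,\dots,Y_T$. It is *unbiased* if $\mathbb Ef=\bar y$ for every $y\in[0,1]^k$. Unless stated otherwise, $K$ denotes an absolute constant that may change from line to line.

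## 3 A Sequential Estimator of the ATE and its Exact Variance

### 3.1 The estimator

Suppose an interview in the cluster has price $\ell$. If $s$ were known, the best sample mean would have variance plus cost equal to
$$
O(s,k,\ell)=\inf_{0<n\le k}\Big\{s^2\Big(\frac1n-\frac1k\Big)+\ell n\Big\}.
$$
Requiring an integer $n$ would add at most $\ell$. The minimizer gives each observation the weight $\max(\sqrt\ell/s,1/k)$. We estimate this weight before each interview:
$$
\hat s_t^2=\frac1t\Big\{1+\sum_{i<t}(Y_i-\bar Y_{t-1})^2\Big\},\qquad
w_t=\min\Big\{\max\Big(\frac{\sqrt\ell}{\hat s_t},\frac1k\Big),\ 1-\sum_{i<t}w_i\Big\}.\tag{2}
$$
Let $T$ be the first time at which the weights sum to one, so that $T\le k$. The estimate is $f=\sum_{t\le T}w_tY_t$.

After a conventional first stage, apply this rule independently in each sampled cluster, with price $\ell_{cd}=\lambda p_d^2/\omega_c^2$ in arm $d$. Call the estimate $f_c(d)$, and set
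$$
\hat\tau^{\,\mathrm{seq}}=\frac1{S_1}\sum_{c\text{ treated}}\omega_cf_c(1)-\frac1{S_0}\sum_{c\text{ control}}\omega_cf_c(0).
$$

### 3.2 The exact variance

Let $V(d)$ and $V(\tau)$ be the variances of $\omega_c\bar Y_c(d)$ and $\tau_c$ across clusters, with divisor $C-1$.

**Proposition 1.** *Rule (2) is unbiased, and*
$$
\operatorname{Var}f=\mathbb E\Big[\frac{(Y_{k-1}-Y_k)^2}{2}\Big(\sum_tw_t^2-\frac1k\Big)\Big].\tag{3}
$$
*Consequently $\mathbb E\hat\tau^{\,\mathrm{seq}}=\tau$, and*
$$
C\operatorname{Var}\hat\tau^{\,\mathrm{seq}}=\frac{V(1)}{p_1}+\frac{V(0)}{p_0}-V(\tau)+\frac1C\sum_{c,d}\frac{\omega_c^2}{p_d}\operatorname{Var}f_c(d).\tag{4}
$$

For $n$ equal weights, (3) reduces to $s^2(1/n-1/k)$, and (4) becomes the formula of Fang and Ridder (2025).

**Remark 1.** The usual cluster-level standard error needs no change. If $S_d\ge2$, the sample variance of the $\omega_cf_c(d)$ in arm $d$ has expectation $V(d)+C^{-1}\sum_c\omega_c^2\operatorname{Var}f_c(d)$. Dividing by $S_d$ and adding over the arms gives a variance estimator with bias $V(\tau)/C\ge0$.

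Our benchmark is the HT estimator with the same first stage and with sample sizes chosen knowing every $s_c(d)$. Its risk is
$$
\mathcal R^{N}=\sum_d\Big\{\frac{V(d)}{p_d}+\kappa_dp_d\Big\}-V(\tau)+\frac1C\sum_{c,d}\frac{\omega_c^2}{p_d}\,O\big(s_c(d),N_c,\ell_{cd}\big).
$$

**Theorem 1.** *(a) For all $k\ge2$, $y\in[0,1]^k$ and $0<\ell\le1$, rule (2) satisfies*
$$
\operatorname{Var}f+\ell\,\mathbb ET-O(s,k,\ell)\le K\ell\,\frac{\log(2+s^2\ell^{-1/3})}{s^2+\ell^{1/3}}\le K\ell^{2/3}.
$$
*(b) For every population satisfying Assumption 1 and every $\lambda\le1$, the risk of $\hat\tau^{\,\mathrm{seq}}$ is at most*
$$
\mathcal R^N+K\lambda^{2/3}\big(p_1^{1/3}+p_0^{1/3}\big).
$$

Sample sizes are of order $n=\ell^{-1/2}$, so the remainder is $O(n^{-4/3})$, against a sampling variance of order $n^{-1}$. When $s$ is bounded away from zero, the remainder is the price of only $O(\log n)$ interviews.

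## 4 Asymptotic Analysis

Rule (2) ignores what other clusters reveal about the current one, and Theorem 1 keeps the first stage fixed. We now optimize over all strategies as $C\to\infty$.

**Assumption 2.** Cluster sizes belong to a fixed finite set, and the share of clusters of size $k$ converges to $\nu_k>0$.

This is the regime in which the information about each cluster stays bounded. Write $\bar\omega_k=k/\sum_jj\nu_j$. Let $\mu_C$ be the law of the size and the two potential outcome vectors of a randomly chosen cluster, with its units in random order.

Let $\mu$ be any such law that has size distribution $\nu$ and is invariant under permutations of the units. Under $\mu$, and given size $k$, let $Q_{kd}$ be the law of the outcome vector in arm $d$. Let $V_k(\tau)$ be the variance of $\bar\omega_k\{\bar Y(1)-\bar Y(0)\}$, where $\bar Y$ without a subscript denotes the mean of the whole cluster.

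For an exchangeable law $Q$ on $[0,1]^k$, define
$$
\Psi_Q(\ell)=\inf\big\{\operatorname{Var}_Qf+\ell\,\mathbb E_QT:\ (T,f)\text{ is unbiased}\big\}.
$$
Here the variance includes the draw of the cluster from $Q$. Call a rule *continuous* if each $\Pr(T\ge t\mid Y_1,\dots,Y_{t-1})$ is continuous in the outcomes, and $f=f_T(Y_1,\dots,Y_T)$ with each $f_t$ continuous.

**Lemma 1.** *Let $G$ range over bounded symmetric functions with $\mathbb E_QG=0$, and put $M_t=\mathbb E_Q[G\mid\mathcal F_t]$. Then*
$$
\Psi_Q(\ell)=\sup_G\Big\{2\,\mathbb E_Q[G\bar Y]-\max_T\mathbb E_Q\big[M_T^2-\ell T\big]\Big\}.\tag{5}
$$
*The infimum defining $\Psi_Q$ is unchanged if it is restricted to continuous rules.*

The function $G$ is a direction in which the distribution of clusters might be perturbed. The quantity $\mathbb EM_T^2$ is the information about that direction collected before stopping. The inner maximum can be found by backward induction. For outcomes with $v$ possible values, everything depends only on counts, so (5) is a convex program with $O(k^v)$ variables.

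Define
$$
\mathcal R^*(\mu)=\sum_k\nu_k\Bigg[\inf_{\substack{p_1,p_0>0\\p_1+p_0\le1}}\ \sum_{d}\Big\{\frac{\bar\omega_k^2}{p_d}\,\Psi_{Q_{kd}}\Big(\frac{\lambda p_d^2}{\bar\omega_k^2}\Big)+\kappa_dp_d\Big\}-V_k(\tau)\Bigg].\tag{6}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For every $\mu$ and every weak neighborhood $\mathcal N$ of $\mu$,*
$$
\liminf_{C\to\infty}\ \inf_{\text{strategies}}\ \sup_{\text{populations with }\mu_C\in\mathcal N}\mathcal R\ \ge\ \mathcal R^*(\mu).
$$
*For strategies with a conventional first stage and $S_d/C\to p_d>0$, the bound holds with these $p_d$ in place of the infimum in (6).*

*(b) There is one sequence of strategies, not depending on $\mu$, with two properties. It satisfies $\mathbb E\hat\tau=\tau$ in every population, and $\limsup_C\mathcal R\le\mathcal R^*(\mu)$ whenever $\mu_C\to\mu$ weakly.*

The unidentified term $V_k(\tau)$ enters (6) additively. This is why the best design can be learned even though its risk cannot.

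The strategy in (b) is built from *protocols*. For each arm, a protocol specifies a probability $p_d>0$, a number $m_d\in[0,1]$ and a continuous unbiased rule $(T_d,f_d)$, with $p_1+p_0\le1$. The cluster enters arm $d$ with probability $p_d$, which we record by $I_{cd}=1$, and is otherwise left out. Its score is
$$
\psi_c=\omega_c\Big\{m_1-m_0+\frac{I_{c1}}{p_1}(f_1-m_1)-\frac{I_{c0}}{p_0}(f_0-m_0)\Big\}.\tag{7}
$$

In each size class, first draw $2r$ pilot clusters at random, where $r=\lfloor C^{1/3}\rfloor$. Randomize half of them to each arm and interview all their units. Their scores are $\psi_c=2(2D_c-1)\omega_c\bar Y_c(D_c)$. Use the pilot to select the best protocol from a slowly growing list, and apply it independently to the remaining clusters of that size. The estimator is $\hat\tau=C^{-1}\sum_c\psi_c$.

The pilot reveals true cluster means, so the variance bound of Aronow, Green and Lee (2014) applies directly. Let $C_k$ be the number of clusters of size $k$. Let $X_{kd(1)}\le\dots\le X_{kd(r)}$ be the pilot values of $\omega_c\bar Y_c(d)$ in that class, and put
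$$
\hat V=\frac1C\sum_c\psi_c^2-\sum_k\frac{C_k}{C}\cdot\frac1r\sum_{j=1}^r\big(X_{k1(j)}-X_{k0(j)}\big)^2.
$$

**Proposition 2.** *Under Assumptions 1 and 2, let $\mu_C\to\mu$ and $V_C=C\operatorname{Var}(\hat\tau\mid\text{pilot})$. Then $\hat V-V_C$ converges in probability to a nonnegative constant. The constant is zero if the two potential cluster means are comonotone within each size class. For every fixed $\delta>0$, the interval $\hat\tau\pm z_{1-\alpha/2}\{\max(\hat V,\delta)/C\}^{1/2}$ has asymptotic coverage at least $1-\alpha$.*

**Remark 2.** There is a simple test of whether a constant sample size is inefficient. Suppose the mean of $n$ interviews attains $\Psi_Q(\ell)$, where $2\le n<k$. Comparison with $n+1$ interviews gives $\ell\ge\mathbb Es^2/\{n(n+1)\}$.

On any event in $\mathcal F_{n-1}$ we may also skip the last interview with probability $\varepsilon$. We use its conditional mean when it is skipped, and inflate its residual by $1/(1-\varepsilon)$ otherwise. This rule is unbiased, and letting $\varepsilon\to0$ gives $\operatorname{Var}(Y_n\mid\mathcal F_{n-1})\ge n^2\ell$ almost surely. The fixed-size sample mean is therefore inefficient at every price if this conditional variance falls below $n\mathbb Es^2/(n+1)$ with positive probability.

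## 5 The Value of Adaptive Sampling

We now evaluate $\Psi_Q$ when $Q$ has the following form. A distribution $P$ on $[0,1]$ is drawn from a mixing law $\Pi$, and the $k$ outcomes are i.i.d. given $P$. Let $\vartheta$, $\sigma$, $\gamma$ and $\beta$ be the mean, standard deviation, skewness and kurtosis of $P$, with $\beta=3$ for a normal law. Rules must still be unbiased for every finite cluster. Put
$$
\Delta(\ell)=\Psi_Q(\ell)-\operatorname{Var}\vartheta-2\sqrt\ell\,\mathbb E\sigma .
$$

**Theorem 3.** *(a) For every $\Pi$, $\ell\le1$ and $k\ge\max(2,\ell^{-1/2})$, we have $0\le\Delta(\ell)\le K\ell^{2/3}$. Moreover, rule (2) comes within $K\ell^{2/3}$ of $\Psi_Q(\ell)$.*

*(b) For every $\ell\le1/8$ there is a $\Pi$ with binary outcomes such that $\Delta(\ell)\ge\ell^{2/3}/20$ for all $k$.*

*(c) Suppose outcomes lie in a finite set with at least two points. Suppose $\Pi$ has a continuous density on the probability simplex that vanishes near the boundary. As $\ell\to0$ with $k\ge3\ell^{-1/2}$,*
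$$
\Psi_Q(\ell)=\operatorname{Var}\vartheta+2\sqrt\ell\,\mathbb E\sigma+\ell\,\mathbb E\Big[\frac{\beta-1+\gamma^2}{4}\Big]+o(\ell).
$$

A fixed-size sample mean has variance plus cost at least $\operatorname{Var}\vartheta+2(\ell\,\mathbb E\sigma^2)^{1/2}$. To first order, adaptation therefore replaces the root mean square of the cluster standard deviations by their mean. The same within-cluster variance is reached with a fraction $(\mathbb E\sigma)^2/\mathbb E\sigma^2$ of the interviews, and this fraction can be arbitrarily small. The between-cluster term is unaffected, so the overall gain is small when that term dominates. Part (c) gives the cost of learning the standard deviations, measured in interviews.

Part (b) and Theorem 2 show that the remainder in Theorem 1(b) cannot be avoided, even with a biased estimator.

**Corollary 1.** *Let all clusters have size $k$, and use a conventional first stage with $S_d/C\to p_d>0$. Suppose $k^{-2}\le\lambda p_d^2\le1/8$ for both arms. For any second-stage designs and any estimators,*
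$$
\liminf_{C\to\infty}\ \sup_{\text{populations}}\big(\mathcal R-\mathcal R^N\big)\ge\frac1{20}\lambda^{2/3}\big(p_1^{1/3}+p_0^{1/3}\big).
$$

## 6 Conclusion

With bounded outcomes and many clusters of bounded size, the best trade-off between precision and expected cost is determined by an optimal stopping problem for one cluster. Exact unbiasedness can be kept at no first-order cost. For arbitrary cluster sizes, a simple weighting rule approaches the cluster-specific Neyman allocation at the best worst-case rate, and the usual standard error remains conservative.

The results have limits. Cost is controlled in expectation rather than by a hard cap. Theorem 2(b) gives no rate of convergence, and we have not assessed either procedure numerically. For a trial with a moderate number of clusters, the finite-sample guarantees are those of Section 3.

# APPENDIX

## A Proofs

### Proof of Proposition 1

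Let $\rho_t=1-\sum_{i\le t}w_i$, and let $a_t$ be the mean of $Y_t,\dots,Y_k$. For the fixed vector $y$, the variables $w_t$, $\rho_t$ and $a_t$ are $\mathcal F_{t-1}$-measurable. The sequence $\sum_{i<t}w_iY_i+\rho_{t-1}a_t$ equals $\bar y$ at $t=1$ and $f$ at $t=k$. Since $a_{t+1}-a_t=-(Y_t-a_t)/(k-t)$, summing its increments gives
$$
f-\bar y=\sum_{t<k}\Big(w_t-\frac{\rho_t}{k-t}\Big)(Y_t-a_t).
$$
The summands are martingale differences, so $f$ is unbiased.

Put $Z=(Y_{k-1}-Y_k)^2/2$ and $s_t^2=\mathbb E[Z\mid\mathcal F_{t-1}]$. For $t<k$, $s_t^2$ is the variance of $Y_t,\dots,Y_k$ with divisor $k-t$. Also $s_k^2=s_{k-1}^2$. The conditional variance of the $t$th summand is $b_ts_t^2$, where
$$
b_t=\frac{k-t}{k-t+1}\Big(w_t-\frac{\rho_t}{k-t}\Big)^2=w_t^2+\frac{\rho_t^2}{k-t}-\frac{\rho_{t-1}^2}{k-t+1}.
$$
Hence $\operatorname{Var}f=\mathbb E[Z\sum_{t<k}b_t]$. The sum telescopes to $\sum_{t\le k}w_t^2-1/k$, which proves (3).

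Given the first stage, the mean of $\hat\tau^{\,\mathrm{seq}}$ is the HT estimator with true cluster totals. That estimator is unbiased, and $C$ times its variance is $V(1)/p_1+V(0)/p_0-V(\tau)$ (Fang and Ridder, 2025, Proposition 1). The law of total variance gives (4). ∎

### Proof of Theorem 1

*Step 1: weights and stopping time.* Put $u_t=\sqrt\ell/\hat s_t$ and $v_t=\max(u_t,1/k)$. The sequence $t\hat s_t^2$ is nondecreasing and at least one. Thus $u_t^2\le\ell t$, and $u_i\ge u_t\sqrt{i/t}$ for $i\le t$.

If $T>t$, then $1>\sum_{i\le t}u_i\ge2tu_t/3$, and so $u_t^3\le3\ell/2$. Also $u_1=\sqrt\ell$, and $u_T\le\sqrt2\,u_{T-1}$ if $T\ge2$. Therefore
$$
u_t\le2\ell^{1/3}\quad\text{for all }t\le T.\tag{A.1}
$$
The event $T>t$ implies $\hat s_t^2>4\ell t^2/9$, while $\mathbb E\hat s_t^2\le s^2+1/t$. With $n_0=s\ell^{-1/2}+\ell^{-1/3}$, Markov's inequality gives
$$
\Pr(T\ge t)\le K(n_0/t)^2,\qquad \mathbb ET\le Kn_0.\tag{A.2}
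$$

*Step 2: the case $s^2\le\ell^{1/3}$.* By (A.1), $\sum_tw_t^2-1/k=\sum_tw_t(w_t-1/k)\le2\ell^{1/3}$. So (3) gives $\operatorname{Var}f\le2\ell^{2/3}$. By (A.2), $\ell\,\mathbb ET\le K\ell^{2/3}$. Since $O\ge0$, part (a) follows in this case.

*Step 3: the case $s^2>\ell^{1/3}$.* Put $u=\sqrt\ell/s$ and $v=\max(u,1/k)$, so that $O=s^2v+\ell/v-s^2/k$. We have $\sum_tw_t=1$ and $\sum_t\mathbb E[w_ts_t^2]=\mathbb EZ=s^2$. Hence (3) yields
$$
\operatorname{Var}f+\ell\,\mathbb ET-O=\mathbb E\sum_{t\le T}\chi_t(w_t),
$$
where
$$
\chi_t(w)=s_t^2w(w-v)+\ell\Big(1-\frac wv\Big)=s^2(w-v)\Big(w-\frac{u^2}{v}\Big)+(s_t^2-s^2)\,w(w-v).
$$
For $t<T$ we have $w_t=v_t$. The function $\chi_T$ is convex with $\chi_T(0)=\ell$, so $\chi_T(w_T)\le\max\{\ell,\chi_T(v_T)\}$.

If $v_t=v$, then $\chi_t(v_t)=0$. Otherwise $v_t$ lies between $u_t$ and $u$, and $|v_t-v|\le|u_t-u|$. Since $(w-v)(w-u^2/v)\le(w-u)^2$ for $w\ge0$, in either case
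$$
\chi_t(v_t)\le s^2(u_t-u)^2+|s_t^2-s^2|\,|u_t^2-u^2|\le\ell\,(\delta_t^2+\epsilon_t\delta_t),
$$
with $\delta_t=|s^2/\hat s_t^2-1|$ and $\epsilon_t=|s_t^2/s^2-1|$. Thus
$$
\operatorname{Var}f+\ell\,\mathbb ET-O\le\ell+\ell\sum_{t\le k}\mathbb E\big[\mathbf 1\{T\ge t\}(\delta_t^2+\epsilon_t\delta_t)\big].\tag{A.3}
$$

For $t\le s^{-2}$ we have $\delta_t\le1$ and $\mathbb E\epsilon_t\le2$. These terms contribute at most $3/s^2$ to the sum.

For $t>s^{-2}$, put $D=|\hat s_t^2/s^2-1|$. Lemma B.2 gives
$$
\|D\|_{12}\le K(ts^2)^{-1/2},\qquad \|\epsilon_t\|_2\le K\{(k-t+1)s^2\}^{-1/2}.
$$
If $D\le1/2$, then $\delta_t\le2D$. Otherwise $\delta_t\le ts^2\le8ts^2D^3$. Hence $\|\delta_t\|_4\le K(ts^2)^{-1/2}$. By Cauchy–Schwarz and (A.2), these terms contribute at most
$$
\frac K{s^2}\sum_{s^{-2}<t\le k}\Big\{\frac{\min(1,n_0/t)}t+\frac1{\sqrt{t(k-t+1)}}\Big\}\le\frac K{s^2}\log(2+n_0s^2).
$$
Since $n_0s^2\le2(s^2\ell^{-1/3})^{3/2}$, the first inequality of (a) follows from (A.3). The second holds because $\log(2+z)/(1+z)$ is bounded on $z\ge0$.

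*Step 4: part (b).* If $\ell>1$, then $T=1$ and $\operatorname{Var}f+\ell\le2\ell$. The excess is therefore at most $K(\ell^{2/3}+\ell)$ at every price. By (4),
$$
\mathcal R-\mathcal R^N\le\frac KC\sum_{c,d}\big(\lambda^{2/3}p_d^{1/3}\omega_c^{2/3}+\lambda p_d\big).
$$
Finally, $C^{-1}\sum_c\omega_c^{2/3}\le1$ by Jensen's inequality, and $\lambda p_d\le\lambda^{2/3}p_d^{1/3}$. ∎

### Proof of Lemma 1

All expectations are under $Q$. Let $m=\mathbb E\bar Y$. An unbiased $f$ has conditional mean $\bar Y$ given the unordered outcomes. Thus
$$
2\mathbb E[G\bar Y]=2\mathbb E[G(f-m)]=2\mathbb E[M_T(f-m)]\le\operatorname{Var}f+\mathbb EM_T^2 .
$$
A randomized stopping time is a mixture of stopping times, so the right side of (5) is at most $\Psi_Q(\ell)$.

For the converse, let $\mathcal P$ be the set of sequences $1=\pi_1\ge\dots\ge\pi_k\ge0$ with $\pi_t$ measurable for $\mathcal F_{t-1}$. It is convex and weakly compact in $L^2(Q)^k$. Each $\pi$ is realized by $T=\max\{t:\pi_t\ge U\}$, with $U$ an independent uniform variable. For this $T$,
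$$
\mathbb EM_T^2=I_\pi(G):=\sum_t\mathbb E[\pi_t(M_t-M_{t-1})^2],\qquad \mathbb ET=\sum_t\mathbb E\pi_t .
$$
The function $2\mathbb E[G\bar Y]-I_\pi(G)+\ell\sum_t\mathbb E\pi_t$ is affine and weakly continuous in $\pi$. It is concave and continuous in $G$. By Lemma B.1, the right side of (5) equals $\min_\pi F(\pi)$, where $F$ is the supremum of this function over $G$.

The function $F$ is convex and is finite at $\pi\equiv1$. Mixing a minimizer with $\pi\equiv1$ gives a $\pi$ with $\pi_k\ge\eta>0$ and $F(\pi)\le\min F+O(\eta)$. On the Hilbert space of symmetric, square-integrable functions with mean zero, we then have $\eta\,\mathbb EG^2\le I_\pi(G)\le\mathbb EG^2$. The Riesz theorem provides $G^*$ in this space, with martingale $M^*$, such that
$$
\mathbb E[M_T^*M_T]=\mathbb E[G\bar Y]\quad\text{for every }G.
$$
Put $f=m+M_T^*$. Then $\mathbb E[(f-\bar Y)G]=0$ for every $G$, and $\mathbb Ef=m$. So $f$ is unbiased at $Q$-almost every $y$. Bounded functions are dense in the Hilbert space, so completing the square gives $\operatorname{Var}f+\ell\,\mathbb ET=F(\pi)$.

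It remains to make the rule continuous and unbiased at every $y$. Choose continuous $\pi_t^j\to\pi_t$ almost surely, with values in $[\eta,1]$ and $\pi_1^j=1$. Take running minima to keep them nonincreasing in $t$. Choose continuous $f_t^j\to m+M_t^*$ in $L^2(Q)$.

Let $b^j(y)$ be $\bar y$ minus the expectation of the resulting estimate in cluster $y$. That expectation is the symmetrization of $\sum_t(\pi_t^j-\pi_{t+1}^j)f_t^j$, with $\pi^j_{k+1}=0$. Hence $b^j$ is continuous and symmetric, and tends to zero in $L^2(Q)$. Add $b^j/\pi_k^j$ to $f_k^j$. The corrected rule is continuous and unbiased at every $y$, and its variance plus cost converges to $F(\pi)$. Let $\eta\to0$. ∎

### Proof of Theorem 2(a)

*Step 1: a prior on populations.* Fix a small $\eta>0$ and functions $G_{kd}$ as in Lemma 1. For a cluster of size $k$, define a base law for $Z_c=(\xi,Y(1),Y(0))$ as follows. With probability $1-\eta$, set $\xi=0$ and draw the two vectors from $\mu$ given size $k$. Otherwise set $\xi=1$ and draw them independently from $Q_{k1}$ and $Q_{k0}$. Put
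$$
\Gamma_c=\frac\xi\eta\big\{G_{k1}(Y(1))-G_{k0}(Y(0))\big\},\qquad g_c=\Gamma_c-(\tau_c-\mathbb E\tau_c).
$$
Under the base law these variables are bounded and centered. Moreover,
$$
\mathbb E[\Gamma_c\mid Y(1)]=G_{k1},\quad \mathbb E[\Gamma_c\mid Y(0)]=-G_{k0},\quad \mathbb E[\Gamma_c\tau_c]=\omega_c\sum_d\mathbb E_{Q_{kd}}[G_{kd}\bar Y].\tag{A.4}
$$

Let $a=C^{-1/4}$. Draw $h$ from the density $\varphi(h)=a^{-1}\cos^2\{\pi h/(2a)\}$ on $[-a,a]$, whose Fisher information is $O(\sqrt C)$. Given $h$, draw the $Z_c$ independently with densities $1+hg_c$ relative to the base laws. Below, implied constants may depend on $\eta$ and the $G_{kd}$, but not on the strategy.

We may truncate $\hat\tau$ to $[-1,1]$, so that every risk is $O(C)$. The set $\mathcal N$ contains a neighborhood defined by finitely many bounded continuous functions. For small $\eta$, Hoeffding's inequality shows that $\mu_C\notin\mathcal N$ has exponentially small prior probability. It therefore suffices to bound the Bayes risk.

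The prior, $\tau_c$ and $\Gamma_c$ are invariant under relabeling units. For the Bayes risk we may thus assume that the units of each cluster are interviewed in the order $1,2,\dots$

*Step 2: an information inequality.* Let $\mathcal D$ denote the data and the seed. Define
$$
L=\frac{\varphi'(h)}{\varphi(h)}+\sum_c\frac{g_c}{1+hg_c},\qquad B=\sum_c\big(\tau_c-\mathbb E[\tau_c\mid h]\big).
$$
Put $A=L+B$, $\hat A=\mathbb E[A\mid\mathcal D,h]$ and $e=C(\tau-\hat\tau)$.

The variable $L$ is the derivative in $h$ of the log joint density. Since $\varphi(\pm a)=0$, it has mean zero given all the $Z_c$ and the seed. Thus $\mathbb E[eL]=0$. Also, $e-B$ is a function of $(\mathcal D,h)$. These two facts give
$$
\mathbb E[e(B-\hat A)]=\mathbb E[e(A-\hat A)]=\mathbb E[B(A-\hat A)].
$$
Expanding $\mathbb E(e-B+\hat A)^2\ge0$ now yields
$$
\mathbb Ee^2\ge2\mathbb E[AB]-\mathbb EB^2-\mathbb E\hat A^2.\tag{A.5}
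$$
We can write $A=\varphi'/\varphi+\sum_c\Gamma_{c,h}$. Given $h$, the $\Gamma_{c,h}$ are independent and centered, and $\Gamma_{c,h}=\Gamma_c+O(a)$ uniformly. By (A.4),
$$
\frac{\mathbb E[AB]}C\to\sum_{k,d}\nu_k\bar\omega_k\mathbb E[G_{kd}\bar Y],\qquad \frac{\mathbb EB^2}{C}\to\sum_k\nu_kV_k^\eta(\tau).
$$
Here $V_k^\eta(\tau)$ is the variance under the base law. It tends to $V_k(\tau)$ as $\eta\to0$.

*Step 3: reduction to one cluster.* Fix the seed. The event that the design ends with given arms $d_c$ and sample sizes $t_c$ depends only on the first $t_c$ outcomes of each enrolled cluster under $d_c$. On that event, conditioning on $\mathcal D$ is the same as conditioning on those outcomes.

The $Z_c$ are therefore independent given $(\mathcal D,h)$. Put $\hat\Gamma_c=\mathbb E[\Gamma_{c,h}\mid\mathcal D,h]$. For $c\ne c'$ we get $\mathbb E[\hat\Gamma_c\hat\Gamma_{c'}]=\mathbb E[\Gamma_{c,h}\Gamma_{c',h}]=0$. Hence
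$$
\mathbb E\hat A^2=O(\sqrt C)+\sum_c\mathbb E\hat\Gamma_c^2 .
$$
If cluster $c$ is not enrolled, then $\hat\Gamma_c=0$. If it is in arm $d$, then (A.4) gives $\hat\Gamma_c=\pm M^{kd}_{n_c}+O(a)$, where $M^{kd}$ is the martingale of $G_{kd}$.

Now fix $h$, the seed and all other clusters. The enrollment and arm of cluster $c$ are then determined, because they are chosen before any of its outcomes is seen. Its sample size $n_c$ is a stopping time of its own outcomes. Replacing its law by the base law changes bounded expectations by $O(a)$. Define
$$
\Lambda_{kd}=\max_T\mathbb E_{Q_{kd}}\big[(M_T^{kd})^2-\lambda T\big]-\kappa_d .
$$
Then $\mathbb E\hat\Gamma_c^2$ minus the expected cost of cluster $c$ is at most $\max(0,\Lambda_{k1},\Lambda_{k0})+O(a)$. Substitute in (A.5), and let $C\to\infty$ and then $\eta\to0$. The left side of (a) is at least
$$
\sum_k\nu_k\Big[\min_{p_d\ge0,\ p_1+p_0\le1}\ \sum_d\big\{2\bar\omega_k\mathbb E[G_{kd}\bar Y]-p_d\Lambda_{kd}\big\}-V_k(\tau)\Big].\tag{A.6}
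$$

*Step 4: optimization.* Each $\Lambda_{kd}$ is convex and continuous in $G_{kd}$. By Lemma B.1, the supremum of (A.6) over the $G_{kd}$ may be taken inside the minimum. For $p_d>0$, substitute $G_{kd}=\bar\omega_kG/p_d$. Lemma 1 then turns the supremum into the term in braces in (6).

The supremum is convex in $(p_1,p_0)$ and finite when both are positive. Its minimum thus equals its infimum over positive values, which gives $\mathcal R^*(\mu)$.

With a conventional first stage, the seed places each cluster in arm $d$ with probability $S_d/C$. Step 3 then gives (A.6) with the limiting $p_d$ and no minimum, and the same substitution applies. ∎

### Proof of Theorem 2(b)

For every protocol, the score (7) has mean $\tau_c$. A cluster enters at most one arm, so
$$
\operatorname{Var}\psi_c+\mathbb E[\text{cost of }c]=h_1(Y_c(1))+h_0(Y_c(0))-\tau_c^2\tag{A.7}
$$
for known continuous symmetric functions $h_1,h_0$ of the outcome vectors. These functions depend continuously on $\omega_c$ and on the protocol, in the supremum norm.

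Take $m_d=\mathbb E_{Q_{kd}}\bar Y$ and $\omega_c=\bar\omega_k$. The mean of (A.7) under $\mu$, given size $k$, is then
$$
\sum_d\Big\{\frac{\bar\omega_k^2}{p_d}\operatorname{Var}_{Q_{kd}}f_d+\lambda p_d\,\mathbb ET_d+\kappa_dp_d\Big\}-V_k(\tau).
$$
By Lemma 1, the infimum of this expression is the bracket in (6).

For each size, the protocols form a separable metric space. Fix a dense sequence in it. Let $B_C\ge1$ bound $|\psi_c|$ and $|h_d|$ over the first $J_C$ protocols. Let $J_C\to\infty$ slowly enough that $J_CB_C\le C^{1/7}$ for large $C$. For the finitely many $C$ at which the construction is unavailable, use any unbiased strategy.

Within a size class, let $H_j$ be the population average of $h_1+h_0$ for protocol $j$. Estimate it by $\hat H_j$, the average of $h_1$ over treated pilot clusters plus the average of $h_0$ over control pilot clusters. Each pilot arm is a simple random sample of size $r$, so
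$$
\mathbb E\max_{j\le J_C}|\hat H_j-H_j|\le2J_CB_C/\sqrt r\to0 .
$$
Select the index $\hat\jmath$ minimizing $\hat H_j$. Then $\mathbb EH_{\hat\jmath}\le\min_{j\le J_C}H_j+o(1)$.

Pilot scores have mean $\tau_c$ given the set of pilot clusters. The other scores are independent with mean $\tau_c$ given the pilot data. Hence $\mathbb E\hat\tau=\tau$ exactly, and the two groups of errors are uncorrelated.

The pilot contributes $O(r^2/C)$ to the risk. Omitting its clusters changes the averages of (A.7) by $O(B_Cr/C)$. Both terms vanish. For each fixed $j$, weak convergence shows that the class average of (A.7) tends to its mean under $\mu$. Taking the infimum over the dense sequence gives $\limsup\mathcal R\le\mathcal R^*(\mu)$. ∎

### Proof of Proposition 2

Since $B_C^4/C\to0$, Chebyshev's inequality given the pilot yields
$$
\frac1C\sum_c\psi_c^2=V_C+\frac1C\sum_c\tau_c^2+o_p(1).
$$
The pilot empirical distributions of the bounded cluster means converge in probability to their marginals under $\mu$. Their quantile functions therefore converge in $L^2$. So the term subtracted in $\hat V$ converges to the second moment of the cluster effect under the comonotone coupling within each size class. That coupling minimizes the second moment (Aronow, Green and Lee, 2014, Lemma 1). This proves the claims about $\hat V-V_C$.

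The pilot contributes $O(r/\sqrt C)=o(1)$ to $\sqrt C(\hat\tau-\tau)$. Fix $\varepsilon>0$. On $\{V_C\ge\varepsilon\}$, the Berry–Esseen theorem applies to the remaining sum given the pilot, with error $O(B_C/\sqrt{C\varepsilon})$. On that event, $\hat V/V_C\ge1-o_p(1)$. On $\{V_C<\varepsilon\}$, Chebyshev's inequality bounds the conditional noncoverage probability by $\varepsilon/(z_{1-\alpha/2}^2\delta)+o(1)$. Let $\varepsilon\to0$. ∎

### Proof of Theorem 3

Let $(T,f)$ be unbiased and put $e_t=Y_t-\vartheta$. Given $P$, optional stopping and unbiasedness give
$$
\mathbb E_P\Big[(f-\vartheta)\sum_{t\le T}e_t\Big]=\mathbb E_P\Big[(f-\vartheta)\sum_{t\le k}e_t\Big]=k\,\mathbb E_P(\bar Y-\vartheta)^2=\sigma^2 .
$$
Also $\mathbb E_P(\sum_{t\le T}e_t)^2=\sigma^2\mathbb E_PT$. For $\sigma>0$ we obtain the identity behind the inequality of Wolfowitz (1947):
$$
\mathbb E_P(f-\vartheta)^2+\ell\,\mathbb E_PT-2\sqrt\ell\,\sigma=\mathbb E_P(f-U_T)^2,\qquad U_t=\vartheta+\frac{\sqrt\ell}{\sigma}\sum_{i\le t}e_i.\tag{A.8}
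$$
Since $\operatorname{Var}_Qf=\operatorname{Var}\vartheta+\mathbb E(f-\vartheta)^2$, the quantity $\Delta(\ell)$ is the infimum over unbiased rules of the $\Pi$-average of the left side.

*Part (a).* The left side of (A.8) is nonnegative, including when $\sigma=0$. So $\Delta\ge0$.

Since $s/\sqrt\ell\le k$, we have $O(s,k,\ell)=2s\sqrt\ell-s^2/k$. Moreover, $\operatorname{Var}\bar Y=\operatorname{Var}\vartheta+\mathbb Es^2/k$, and $\mathbb Es\le\mathbb E\sigma$ by Jensen's inequality. Thus
$$
\operatorname{Var}\bar Y+\mathbb E\,O(s,k,\ell)\le\operatorname{Var}\vartheta+2\sqrt\ell\,\mathbb E\sigma.\tag{A.9}
$$
By Theorem 1(a), the variance plus cost of rule (2) exceeds the left side by at most $K\ell^{2/3}$.

*Part (b).* Put $a=\ell^{1/3}\le1/2$. Let $P$ be the point mass at zero or Bernoulli$(a)$, each with probability one half. Write $\mathbb E_0$ for expectation under the point mass. In the Bernoulli case, restrict the right side of (A.8) to the event that only zeros are seen. The $\Pi$-average is then at least
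$$
\tfrac12\,\mathbb E_0\big[f^2+a^3T+(1-a)^T(f-u)^2\big],\qquad u=a-\frac{Ta^2}{\sqrt{1-a}}.
$$
If $T\ge1/(4a)$, the bracket is at least $a^2/4$. Otherwise $(1-a)^T\ge3/4$ and $u\ge a/2$, so the bracket is at least $3u^2/7\ge a^2/10$. Hence $\Delta\ge a^2/20$.

*Part (c), lower bound.* Extend the outcomes to an infinite conditionally i.i.d. sequence. Stopping does not alter the posterior of $P$, so (A.8) gives
$$
\Delta(\ell)\ge\mathbb E\inf_{t\ge1}\operatorname{Var}(U_t\mid\mathcal F_t).
$$
Fix a sequence of outcomes along which Lemma B.3 holds, and let $\beta,\gamma$ belong to the distribution that generated it. By Fatou's lemma, it is enough to show that
$$
\liminf_j\ \ell_j^{-1}\operatorname{Var}(U_{t_j}\mid\mathcal F_{t_j})\ge(\beta-1+\gamma^2)/4\tag{A.10}
$$
for all sequences $\ell_j\to0$ and $t_j\ge1$. We may pass to subsequences. If $t_j$ is constant, the variance tends to the positive posterior variance of $\vartheta$, and (A.10) is immediate.

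Suppose $t=t_j\to\infty$. Let $\hat\sigma_t$ be the empirical standard deviation, and put
$$
A_t=\sqrt t\,\frac{\vartheta-\bar Y_t}{\hat\sigma_t},\qquad B_t=\sqrt t\Big(\frac{\hat\sigma_t}\sigma-1\Big),\qquad x_j=\frac{\hat\sigma_t}{\sqrt{t\ell_j}}-\sqrt t .
$$
Direct substitution gives $(U_t-\bar Y_t)/\sqrt{\ell_j}=A_t(x_j-B_t)$. By Lemma B.3 and the delta method, the posterior law of $(A_t,B_t)$ converges to that of a centered normal pair $(A,B)$. This pair has $\operatorname{Var}A=1$, $\operatorname{Var}B=(\beta-1)/4$ and $\operatorname{Cov}(A,B)=-\gamma/2$.

Variance is lower semicontinuous under weak convergence. If $x_j\to x$, the lower limit in (A.10) is therefore at least
$$
\operatorname{Var}\{A(x-B)\}=x^2+(\beta-1+\gamma^2)/4 .
$$
If $|x_j|\to\infty$, dividing by $x_j$ shows that it is infinite. This proves (A.10).

*Part (c), upper bound.* On the support of $\Pi$, $\sigma\ge\sigma_0$ for some $\sigma_0>0$. Constants may now depend on $\sigma_0$. Put $n=\ell^{-1/2}$ and fix $\varepsilon\in(0,1/2)$. For a block $I$ of observations, let $\hat\sigma(I)$ be the larger of its empirical standard deviation and $\sigma_0/2$. Interview four consecutive blocks, as follows.

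1. Blocks $I_1$ and $I_2$ have $\lceil\sqrt n\rceil$ units each. Put $m_j=\lceil(1-\varepsilon)n\hat\sigma(I_j)\rceil$.
2. Block $I_3$ has $m=\max(m_1,m_2)$ units. Unit $i\in I_3$ gets weight $1/\{n\hat\sigma(I_3\setminus i)\}$.
3. Each unit of $I_1$ gets weight $1/(n\hat\sigma)$, with $\hat\sigma$ computed from the first $m_2$ units of $I_3$. For $I_2$, use the first $m_1$ units instead.
4. Let $\rho$ be one minus the sum of these weights. Block $I_4$ has $m'=\max\{1,\lceil\rho n\hat\sigma(I_3)\rceil\}$ units, each with weight $\rho/m'$.

Let $f=\sum_iw_iY_i$. For large $n$, the rule uses at most $3n\le k$ interviews. The weights sum to one, and each weight is a function of the other outcomes only. Thus $\mathbb E_Pf=\vartheta$ for every distribution $P$ on $[0,1]$. By Lemma B.4, the rule is unbiased.

We have $n(f-U_T)=R_1+\dots+R_4$, where $R_j=\sum_{i\in I_j}(nw_i-1/\sigma)e_i$. Put $\phi(I)=1/\hat\sigma(I)-1/\sigma$. This is a bounded Lipschitz function of the empirical variance, smooth near $\sigma^2$. For a block of fixed size $j$ it has sub-Gaussian deviations of order $j^{-1/2}$, and
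$$
\mathbb E\phi^2\le K/j,\qquad j\,\mathbb E\phi^2\to(\beta-1)/(4\sigma^2).
$$

The sizes $m_1,m_2$ are always of order $n$, and the weight used for $I_1$ is independent of $I_1$. Hence $\mathbb ER_1^2=O(n^{-1/2})$, and the same holds for $R_2$.

Outside an event whose probability is exponentially small in $\sqrt n$, we have $\varepsilon/2\le\rho\le2\varepsilon$. In that case $m'\le2\varepsilon n+1$ and $n\rho/m'=1/\hat\sigma(I_3)+O(1/(\varepsilon n))$. On the exceptional event all terms are bounded by a power of $n$. Therefore
$$
\mathbb ER_4^2=\sigma^2\,\mathbb E\big[m'(n\rho/m'-1/\sigma)^2\big]\le K\varepsilon+o(1).
$$

For $R_3$, condition on $m$ and number the units of $I_3$ from $1$ to $m$. Write $\phi_{-i}=\phi(I_3\setminus i)$. Given $Y_3,\dots,Y_m$, the variables $\phi_{-1}e_2$ and $\phi_{-2}e_1$ are independent and identically distributed. Thus
$$
\mathbb ER_3^2=m\sigma^2\,\mathbb E\phi_{-1}^2+m(m-1)\,\mathbb E\Big[\big(\mathbb E[\phi_{-1}e_2\mid Y_3,\dots,Y_m]\big)^2\Big].
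$$
The first term tends to $(\beta-1)/4$. Let $\tilde y$ and $\tilde v$ be the empirical mean and variance of $Y_3,\dots,Y_m$. Adding $Y_2$ changes that variance by $\{(Y_2-\tilde y)^2-\tilde v\}/m+O(m^{-2})$. Since $\mathbb Ee_2=0$, the variable $m\,\mathbb E[\phi_{-1}e_2\mid Y_3,\dots,Y_m]$ is bounded. It converges to $-\mathbb Ee_2^3/(2\sigma^3)=-\gamma/2$. The second term therefore tends to $\gamma^2/4$.

All the bounds are uniform on the support of $\Pi$. Apply (A.8) and dominated convergence, and let $\varepsilon\to0$. ∎

### Proof of Corollary 1

Let $Q_d$ be the law in Theorem 3(b) at price $\ell_d=\lambda p_d^2$, and take $\mu=Q_1\otimes Q_0$. Up to a uniformly vanishing error, $\mathcal R^N$ is a weakly continuous function of $\mu_C$. By (A.9), the value of this function at $\mu$ is at most
$$
\sum_d\Big\{\frac{\operatorname{Var}\vartheta_d+2\sqrt{\ell_d}\,\mathbb E\sigma_d}{p_d}+\kappa_dp_d\Big\}-V_k(\tau).
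$$
By Theorem 3(b), the lower bound in Theorem 2(a) for this first stage exceeds that value by at least $\sum_d\ell_d^{2/3}/(20p_d)$. Let the neighborhood shrink to $\mu$. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Sion, 1958).** *Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. Let $F:X\times Y\to\mathbb R$ be convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$. Then $\min_x\sup_yF=\sup_y\min_xF$.*

**Lemma B.2.** *Let $W_j$ be the centered sum of squares of a simple random sample of size $j\ge1$ from $y\in[0,1]^k$. Then*
$$
\|W_j-js^2\|_{12}\le K(1+s\sqrt j),\qquad \|W_j-(j-1)s^2\|_2\le4s\sqrt j .
$$

*Proof.* With $e_i=Y_i-\bar y$,
$$
W_j-(j-1)s^2=\sum_{i\le j}(e_i^2-\mathbb Ee_i^2)-\frac1j\Big(\sum_{i\le j}e_i\Big)^2+\Big(1-\frac jk\Big)s^2 .
$$
The expectation of a continuous convex function of a sample sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). In both sums the terms are centered, bounded by one, and have variance at most $s^2$. Rosenthal's (1970) inequality thus bounds their $L^{24}$ norms by $K(1+s\sqrt j)$, which gives the first claim.

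For the second claim, $\mathbb E(\sum_ie_i)^4\le js^2+3j^2s^4$. So the three terms have $L^2$ norms at most $s\sqrt j$, $2s$ and $s$. ∎

**Lemma B.3 (Bernstein–von Mises; Ghosh and Ramamoorthi, 2003, Section 1.4).** *Let observations be i.i.d. from an interior point $P_0$ of a finite probability simplex, with empirical distribution $\hat P_t$. Suppose the prior density is continuous and positive at $P_0$. Almost surely, the posterior law of $\sqrt t(P-\hat P_t)$ converges to the centered normal law with covariance $\operatorname{diag}(P_0)-P_0P_0^\top$.*

**Lemma B.4 (Halmos, 1946).** *Let $g$ be a symmetric function on $[0,1]^k$ with $\int g\,dP^k=0$ for every finitely supported distribution $P$. Then $g\equiv0$. In particular, a rule whose estimate has mean $\vartheta$ under every such i.i.d. law is unbiased.*

*Proof.* For fixed $y$, the integral of $g$ against $(\sum_ia_i\delta_{y_i})^k$ is a homogeneous polynomial that vanishes whenever all $a_i>0$. Its coefficient of $a_1\cdots a_k$ is $k!\,g(y)$, so $g(y)=0$. For the last statement, take $g(y)$ to be the bias of the rule in cluster $y$. ∎
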